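# SAME VARIANCE, DIFFERENT CONFIDENCE: INDEX CODING DETERMINES THE WORST-CASE TAIL EXPONENT OF A CROSS-VALIDATION DESIGN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A practitioner has $n$ examples in $k$ independent folds of equal size. Each fold is scored once, by a model fitted to a prescribed set of the other folds, and a confidence limit is wanted for the average risk of these models. We determine what this reuse of data costs, in the worst case over learners, for every such design.

Read the design as a broadcast problem in which receiver $i$ wants message $i$ and already holds the messages of its training folds. Let $\mathcal C$ be the capacity region of this index coding problem, and put $\kappa=k^{-1}\max_{\rho\in\mathcal C}(\sum_i\sqrt{\rho_i})^2$. For every learner and every loss in $[0,1]$, Hoeffding's inequality holds with $n/\kappa$ in place of $n$, and no smaller constant works for all sample sizes and levels.

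When the folds may have different laws, the resulting upper confidence limit is first-order minimax among all procedures, as the level $\alpha\to0$ with fold size much larger than $\log(1/\alpha)$. The hard case is empirical risk minimisation over finitely many binary classifiers. With identically distributed folds, the exponent is attained by a selection rule that knows the folds.

It follows that $\kappa=1$ only for acyclic designs. A correct variance does not settle confidence either: there are designs on which the usual variance formula is exact for every learner and yet $\kappa\ge(1-o(1))\sqrt k$.

## 1 INTRODUCTION

A practitioner holds labelled data from $k$ folds, which may be random parts of one sample, hospitals, or regions of a map. Each fold tests a model trained elsewhere: on all the other folds, on earlier folds, on folds beyond a buffer, or on the sites that share data with it. The average test loss is reported. How many independent test examples is that number worth?

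**The issue.** Anonymous (2027) shows that the usual error bars under-cover even when training is only a choice between two fixed classifiers. That paper computes the mean squared error exactly and builds an error bar from it, without a coverage guarantee. Its fold covariance comes from pairs of folds that train each other's models. This suggests a repair: change the design so that no such pair exists.

The repair does make the usual variance exact for every learner (Proposition 4). But reuse can also travel round longer cycles of folds, which no variance detects, and two fixed classifiers are already enough to show it (Proposition 5). A guarantee has to account for the whole pattern of reuse.

**The key observation.** Take $q$ equally good classifiers. One of them is luckiest on each fold, and the score is most misleading when every model guesses the lucky index of its own test fold. Each guess is right only by chance, but the guesses can be made right *together*. In ordinary $k$-fold cross-validation, every model can assume that the $k$ indices sum to zero modulo $q$. All guesses are then right with probability $1/q$ instead of $q^{-k}$.

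On a general design, every index code gives such a strategy. We prove the converse: any learner whose fold errors are large together can be turned into an index code. Limits on communication therefore become confidence guarantees.

**Contributions.**

**(i) Method:** a finite-sample confidence limit for every design that scores each independent fold once, valid for every learner and bounded loss (Section 3).

**(ii) Analysis:** the exact set of exponents with which evidence from different folds may be multiplied (Theorem 1). Knowing this set is equivalent to knowing the index coding capacity region.

**(iii) Optimality:** matching lower bounds at small levels and large folds (Theorem 2). They apply to all procedures when the folds may have different laws, and to the score itself when the laws agree. For a perfect score, multiclass empirical risk minimisation attains the coding exponent on an iid sample, as the number of classes grows (Theorem 3).

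**(iv) Design:** exact constants for standard designs, and polynomial gaps between the true constant and those suggested by variance or by covering arguments (Section 5).

## 2 BACKGROUND AND RELATED WORK

**Cross-validation without stability.** Blum et al. (1999) compare $k$-fold cross-validation with a hold-out set and introduce progressive validation. Their target, which is also ours and that of Bayle et al. (2020), is the average risk of the models that are scored. Nachum et al. (2025) show that the mean squared error can have the order of a single fold's.

The closest work is Du et al. (2026), who find the sharp variance factor for $k$-fold cross-validation. They also show that an interval widened by $\sqrt b$ has worst limiting miss probability $\alpha^{b/k+o(1)}$, while ordered folds need no widening. These two designs are the extremes $\kappa=k$ and $\kappa=1$, and we give the constant for every design between them. Our lower bounds combine their device of many candidates, one of them lucky, with a code. Their $k$-fold lower bound holds for fold-blind learners on iid data, and in that respect it is not contained in Theorem 2.

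**Dependent sums and e-values.** A standard way to handle dependence is to cover the variables by independent subsets and apply convexity (Hoeffding, 1963; Janson, 2004). Sequential e-values may be multiplied, and arbitrary ones may be averaged (Vovk & Wang, 2021). Together these give a bound for any design, by covering it with acyclic subsets. That bound can lose a power of $k$ (Corollary 6).

**Index coding.** The problem is due to Birk & Kol (1998), and the acyclic and rank bounds used below are due to Bar-Yossef et al. (2011). Its relation to guessing games and recoverable storage is known (Riis, 2007; Alon et al., 2008; Mazumdar, 2015). We borrow from that work the passage from a code to one of its fibres. Random coding and the tensor-power argument are also standard. What is new is that the capacity region governs arbitrary learners and gives a statistical minimax constant. No general formula for the region is known, and Shannon-type inequalities do not determine it (Sun & Jafar, 2015).

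## 3 PROPOSED METHOD

**Setting and target.** The folds $X_1,\dots,X_k$ are independent. Fold $i$ consists of $m$ iid examples with law $P_i$, and $n=km$. A *design* assigns to each fold a training set $N_i\subseteq[k]\setminus\{i\}$, fixed in advance.

A *learner* is any collection of measurable maps $h_i=h_i(X_{N_i})$. A random seed independent of the data is allowed, and our upper bounds hold conditionally on it. The loss takes values in $[0,1]$. Let $\hat r_i$ be the mean loss of $h_i$ on fold $i$, and let $R_i$ be its risk under $P_i$. The score and its target are
$$\hat r=\frac1k\sum_i\hat r_i,\qquad \bar R=\frac1k\sum_iR_i .$$

**The capacity region.** An *index code* for the design is a map $\phi:\prod_i[M_i]\to[M]$, with $M\ge2$, such that each $w_i$ is a function of $\phi(w)$ and $w_{N_i}$. It achieves $\rho\in[0,\infty)^k$ if $\log M_i\ge\rho_i\log M$ for all $i$. The capacity region $\mathcal C$ is the closure of the set of achieved vectors.

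The region lies in $[0,1]^k$, contains the unit vectors, and is closed under decreasing coordinates. It is convex because codes can be run side by side. Define the *reuse constant* $\kappa$ and the *broadcast rate* $\beta$ by
$$\kappa=\frac1k\max_{\rho\in\mathcal C}\Big(\sum_i\sqrt{\rho_i}\Big)^2,\qquad \frac1\beta=\max\{u:(u,\dots,u)\in\mathcal C\}.$$

> **Confidence limit for a design.**
> **Input:** the design, the score $\hat r$ and a level $\alpha$.
> **Step 1.** Without using the data, choose $c_1,\dots,c_k>0$ such that $\sum_ic_i\rho_i\le1$ for all $\rho\in\mathcal C$.
> **Step 2.** Put $\kappa_c=k^{-1}\sum_i1/c_i$. The smallest possible value is $\kappa$ (Section S2).
> **Output:** the upper limit $\hat r+\sqrt{\kappa_c\log(1/\alpha)/(2n)}$ for $\bar R$.

**Computation.** Step 1 needs only an outer bound on $\mathcal C$. Any converse theorem for index coding therefore gives a valid limit.

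**A worked example.** Five sites on a ring hold 2000 examples each, and each tests a model trained on its two neighbours. At $\alpha=0.05$, Hoeffding's margin for 10,000 fresh examples is 0.0122. Treating the five fold scores as arbitrarily dependent gives 0.0274, and covering by acyclic sets gives 0.0194. Here $\kappa=2$, so the margin 0.0173 is valid for every learner.

## 4 THEORETICAL ANALYSIS

**Notation.** A *fold event of level $\alpha_i\in(0,1]$* is an event $A_i$ determined by $(X_i,X_{N_i})$ with $\mathbb P(A_i\mid X_{N_i})\le\alpha_i$. A *fold e-value* is a function $E_i(X_i,X_{N_i})\ge0$ with $\mathbb E[E_i\mid X_{N_i}]\le1$. We use $0^0=1$.

A *cycle* is a cyclic sequence of two or more distinct folds, each training on the one before. A set of folds is *acyclic* if it contains no cycle. ERM stands for empirical risk minimisation on the pooled training folds.

**Theorem 1 (Exact multiplication rule).** *For every design and every $c\in[0,\infty)^k$, the following are equivalent.*

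1. *$\sum_ic_i\rho_i\le1$ for all $\rho\in\mathcal C$.*
2. *$\mathbb P(\bigcap_iA_i)\le\prod_i\alpha_i^{c_i}$ for all independent random elements $X_1,\dots,X_k$ and all fold events $A_i$ of levels $\alpha_i$.*
3. *$\mathbb E\prod_iE_i^{c_i}\le1$ for all independent random elements $X_1,\dots,X_k$ and all fold e-values.*

For ordered folds, $\mathcal C$ is a simplex and statement 3 is the martingale product rule. For $k$-fold cross-validation, $\mathcal C$ is the unit cube and statement 3 is Hölder's inequality. On the ring of five sites it gives $\mathbb E\sqrt{E_1\cdots E_5}\le1$. Since $\mathcal C$ is closed, convex and closed downwards, the valid exponents also determine $\mathcal C$.

*Proof idea.* Give each possible message its own simulated fold. The sender searches through many such codebooks for one in which the actual messages make every $A_i$ occur, and broadcasts its number. Receiver $i$ recognises its message as the only one that makes $A_i$ occur. If the events often occur together, the search is short and the broadcast is cheap. Section S1 has the proof.

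**Theorem 2 (The effective sample size is $n/\kappa$).** *Put $x_\alpha=\sqrt{\kappa\log(1/\alpha)/(2n)}$.*

*(a) For every design, fold size, choice of fold laws, learner and $\alpha\in(0,1)$,*
$$\mathbb P(\bar R>\hat r+x_\alpha)\le\alpha,\qquad \mathbb P(\bar R<\hat r-x_\alpha)\le\alpha .$$

*Now fix the design and $\theta\in(0,1)$. There is a constant $C$ such that the following hold under 0–1 loss whenever $\log(1/\alpha)\ge C$ and $m\ge C\log(1/\alpha)$.*

*(b) There is a finite class of binary classifiers with the following property. Let the learner be ERM over the class, and let $U$ be any statistic with $\mathbb P(\bar R\le U)\ge1-\alpha$ for all $(P_1,\dots,P_k)$. Then, for some $(P_1,\dots,P_k)$,*
$$\mathbb P(U\ge\bar R+\theta x_\alpha)\ge\theta .$$

*(c) There are a common law $P_1=\dots=P_k$, finitely many fixed binary classifiers of risk $\frac12$, and a rule for selecting among them, such that $\mathbb P(\bar R>\hat r+\theta x_\alpha)>\alpha$. The rule uses the fold membership of its training examples.*

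In (b), $U$ may use all the data, know the class, and rerun the learner at will. By (a), the simple limit $\hat r+x_\alpha$ exceeds $\bar R+(1+\varepsilon)x_\alpha$ with probability at most $\alpha^{\varepsilon^2}$. So it is minimax to first order, including the constant. In (c) all candidates have the same risk, so the bound also applies when the target is the risk of the full-sample winner.

*Proof idea.* For (a), apply Theorem 1 to the e-values given by Hoeffding's lemma. For (b) and (c), index the classifiers by one fibre of a nearly optimal code. Fitting the training folds then determines how a classifier behaves on the test fold. With probability greater than $\alpha$, pure noise imitates a good classifier on all folds at once. Section S2 has the proof.

Index coding also appears when the sample is iid and the learner ignores the folds.

**Theorem 3 (The worth of a perfect score).** *Under 0–1 loss, suppose that every model the learner can output has accuracy at most $1/q$ under each fold law. Then*
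$$\mathbb P(\hat r=0)\le q^{-m\beta}.$$
*For every fixed design and $m$, as the integer $q\to\infty$, there are a common fold law and a finite class of $q$-class classifiers of accuracy $1/q$ for which ERM has $\mathbb P(\hat r=0)\ge q^{-m\beta-o(1)}$.*

The variance sees much less of the design. Let $\omega$ be the largest size of a set of folds that all train on one another. Let $V=k^{-2}\sum_i\mathbb E(\hat r_i-R_i)^2$ be the usual variance formula, which omits fold covariances.

**Proposition 4 (Variance sees only mutual training).** *For every learner, $\mathbb E(\hat r-\bar R)^2\le\omega V$, with equality if $\omega=1$. On no design can the factor $\omega$ be lowered.*

For $k$-fold cross-validation this is the factor $k$ that Du et al. (2026) obtain for learners that know the folds. Our proof uses the same orthogonal decomposition.

**Proposition 5 (Two classifiers detect every cyclic design).** *Let the examples be iid, let $m$ be even, and let ERM choose between two complementary binary classifiers of risk $\frac12$, with ties going to the first. If the shortest cycle of the design has length $g$, then $n\hat r$ has the first $g-1$ moments of $\mathrm{Binomial}(n,\frac12)$ and a different $g$-th moment.*

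The case $g=2$ is the fold covariance in the evaluator of Anonymous (2027), whose conditioning argument we extend. Section S3 proves these three results.

## 5 CONSEQUENCES FOR DESIGN

Table 1: Exact constants, derived in Section S4. The worst-case variance factor is $\omega$, and the effective sample size is $n/\kappa$.

| design | training folds $N_i$ | $\omega$ | $\kappa$ |
|---|---|---|---|
| ordered | all $j<i$ | $1$ | $1$ |
| $k$-fold | all $j\ne i$ | $k$ | $k$ |
| cyclic window, $r<k$ | $i-1,\dots,i-r \pmod k$ | $\lfloor k/(k-r)\rfloor$ | $k/(k-r)$ |
| buffered line, $h+1$ divides $k$ | all $j$ farther than $h$ from $i$ | $k/(h+1)$ | $k/(h+1)$ |
| ring, $k\ge4$ | $i\pm1\pmod k$ | $2$ | $2$ |
| ternary cube, folds indexed by $\mathbb Z_3^t$ | $j\ne i$ with $j-i\in\{0,1\}^t$ | $1$ | $(3/2)^t$ |

**Corollary 6.**

*(a) $\kappa=1$ if the design is acyclic, and $\kappa\ge k/(k-1)$ otherwise.*

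*(b) If every model trains on at least $r$ folds, then $n/\kappa\le(k-r)m$. The cyclic window attains this bound, and for $r<k/2$ it also has $\omega=1$.*

*(c) For infinitely many $k$ there are designs with $\omega=1$ and $\kappa\ge(1-o(1))\sqrt k$.*

*(d) For $k=5^t$ there are designs with $\kappa\le2^t$ on which every positive $c$ in the convex hull of the indicator vectors of acyclic sets has $\kappa_c\ge(5/2)^t$.*

**Same variance, different confidence.** Take ordered folds and a design from (c), each with a learner whose models all have 0–1 risk $\frac12$. Both scores are unbiased and have variance exactly $1/(4n)$. At small levels, the second can need an error bar wider by a factor of about $k^{1/4}$. An exact mean squared error cannot distinguish the two cases.

**Covering does not give the constant.** The exponents in (d) are those obtained by applying the martingale rule on acyclic sets and combining the sets by Hölder's inequality. Theorem 1 improves on them by a power of $k$.

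## 6 LIMITATIONS AND CONCLUSION

The folds must be independent and each is scored once. The target is the average risk of the scored models, which need not be the risk of a model refitted to all the data.

The constants are worst-case, and their optimality is first-order as $\alpha\to0$ for a fixed design. At a conventional level, Chebyshev's inequality with Proposition 4 can give a shorter interval when $\omega$ is much smaller than $\kappa$.

Theorem 2(b) uses folds with different laws. When the laws are known to agree, a procedure may gain by scoring each model on further unseen folds. We do not determine the exponent of a general design for fold-blind binary learners on iid data.

**Conclusion.** The worst-case variance of a cross-validated score is set by groups of folds that all train one another. Its worst-case tail exponent is set by the index codes that the design admits. The capacity region gives both a finite-sample guarantee for every learner and the examples showing that its constant cannot be improved.

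**Reproducibility statement.** There are no experiments. Beyond textbook facts, the proofs use two published results, both stated in Section S4. They are needed only for the ring designs and Corollary 6(c,d).

## S1 PROOF OF THEOREM 1

**Lemma 7 (Joint failure yields a code).** *Let $A_i$ be fold events of levels $e^{-s_i}$, and suppose that $p=\mathbb P(\bigcap_iA_i)\in(0,1)$. Then $s/\log(1/p)\in\mathcal C$.*

*Proof.* Fix an integer $t\ge1$. A *block* for fold $i$ consists of $t$ independent copies of $X_i$. Blocks for fold $i$ and for the folds in $N_i$ *pass test $i$* if $A_i$ occurs in each of the $t$ positions.

Put $M_i=\lceil e^{ts_i}/(2k)\rceil$. A random *codebook* consists of independent blocks $Y_i(v)$, for $i\in[k]$ and $v\in[M_i]$. Call $w\in\prod_i[M_i]$ *good* for the codebook if, for every $i$, the value $v=w_i$ is the unique one for which $Y_i(v)$ and $(Y_j(w_j))_{j\in N_i}$ pass test $i$.

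The blocks $(Y_i(w_i))_i$ pass all $k$ tests with probability $p^t$. Given these blocks, each $Y_i(v)$ with $v\ne w_i$ is a fresh block, so it passes test $i$ with probability at most $e^{-ts_i}$. Hence
$$\mathbb P(w\text{ is good})\ge p^t\Big(1-\sum_i(M_i-1)e^{-ts_i}\Big)\ge\frac{p^t}2 .$$

Draw $M=\lceil2p^{-t}(1+\sum_i\log M_i)\rceil$ independent codebooks. The probability that some $w$ is good for none of them is at most $e^{-Mp^t/2}\prod_iM_i<1$. So we can fix $M$ codebooks such that every $w$ is good for at least one.

Let $\phi(w)$ be the number of the first such codebook. From $\phi(w)$ and $w_{N_i}$, receiver $i$ recovers $w_i$ as the unique value that passes test $i$. Thus $\phi$ is an index code.

As $t\to\infty$, we have $\log M_i=ts_i+O(1)$ and $\log M=t\log(1/p)+O(\log t)$. The claim follows because $\mathcal C$ is closed. □

**1 implies 2.** Put $s_i=\log(1/\alpha_i)$ and $p=\mathbb P(\bigcap_iA_i)$. There is nothing to prove if $p=0$. If $p=1$, every $\alpha_i$ equals 1. Otherwise Lemma 7 gives $\sum_ic_is_i\le\log(1/p)$, which is statement 2.

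**2 implies 3.** By truncation and monotone convergence, we may assume $E_i\le e^B$ for some $B>0$. Take $t$ independent copies of the whole sample, and regard the $t$ copies of $X_i$ as one new fold. The product $\tilde E_i$ of the $t$ copies of $E_i$ is a fold e-value for the new folds.

Let $S_i=\lfloor\log\max(\tilde E_i,1)\rfloor$, an integer between $0$ and $tB$. For each integer $s_i\ge0$, Markov's inequality shows that $\{S_i\ge s_i\}$ is a fold event of level $e^{-s_i}$. Statement 2 therefore gives $\mathbb P(S=s)\le e^{-\sum_ic_is_i}$. Since $\tilde E_i\le e^{S_i+1}$,
$$\Big(\mathbb E\prod_iE_i^{c_i}\Big)^t=\mathbb E\prod_i\tilde E_i^{c_i}\le(tB+1)^k\,e^{\sum_ic_i}.$$
Take $t$-th roots and let $t\to\infty$.

**3 implies 1.** Take any index code and a largest fibre $\mathcal W=\phi^{-1}(a)$. It contains at least a fraction $1/M$ of all words. On $\mathcal W$ we have $w_i=g_i(w_{N_i})$ for some functions $g_i$.

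Let the $X_i$ be independent and uniform on $[M_i]$, and put $E_i=M_i\mathbf 1\{X_i=g_i(X_{N_i})\}$. These are fold e-values, and all of them are positive when $X\in\mathcal W$. So
$$1\ge\mathbb E\prod_iE_i^{c_i}\ge\frac1M\prod_iM_i^{c_i}.$$
Thus $\sum_ic_i\rho_i\le1$ for every achieved $\rho$, and hence on the closure. □

## S2 PROOF OF THEOREM 2

**The best exponents.** Let $\rho^*$ maximise $\Phi(\rho)=\sum_i\sqrt{\rho_i}$ over $\mathcal C$, and put $\Phi^*=\Phi(\rho^*)=\sqrt{k\kappa}$. Every $\rho_i^*$ is positive. Otherwise, mixing in the $i$-th unit vector with a small weight $u$ would gain $\sqrt u$ and lose only $O(u)$.

First-order optimality on the convex set $\mathcal C$ gives $\sum_i\rho_i/\sqrt{\rho_i^*}\le\Phi^*$ for all $\rho\in\mathcal C$. Hence $c_i=1/(\Phi^*\sqrt{\rho_i^*})$ satisfies statement 1 of Theorem 1, and $\kappa_c=\kappa$. No valid $c$ does better, because $\Phi(\rho)^2\le(\sum_ic_i\rho_i)(\sum_i1/c_i)$.

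**Part (a).** Let $c$ be any positive vector satisfying statement 1. For real $\lambda$, put $\lambda_i=\lambda/(kc_i)$. Given $X_{N_i}$, the losses on fold $i$ are independent, lie in $[0,1]$, and have mean $R_i$. By Hoeffding's lemma,
$$E_i=\exp\{\lambda_i(R_i-\hat r_i)-\lambda_i^2/(8m)\}$$
is a fold e-value. Theorem 1 gives
$$\mathbb E\,e^{\lambda(\bar R-\hat r)}\le\exp\Big\{\frac{\lambda^2}{8mk^2}\sum_i\frac1{c_i}\Big\}=\exp\Big\{\frac{\lambda^2\kappa_c}{8n}\Big\}.$$
Chernoff's method bounds each tail at $x$ by $e^{-2nx^2/\kappa_c}$. This proves (a) and the validity of the method of Section 3.

For the lower bounds, call a set of words *recoverable* if, for every $i$, any two of its words that agree on $N_i$ also agree at $i$.

**Lemma 8.** *Let $\rho\in\mathcal C$ have positive entries, and let $\varepsilon\in(0,\frac12)$. Put $s_i=(1-2\varepsilon)\rho_iL$ and $M_i=\lceil e^{s_i}\rceil$. For all large $L$, some recoverable set contains at least a fraction $e^{-(1-\varepsilon)L}$ of $\prod_i[M_i]$.*

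*Proof.* Fix a code that achieves $(1-\varepsilon/2)\rho$, with $M^0$ broadcast symbols. Run $\lfloor(1-\varepsilon)L/\log M^0\rfloor$ copies side by side. The result has at most $e^{(1-\varepsilon)L}$ broadcast symbols.

Since $(1-\varepsilon/2)(1-\varepsilon)>1-2\varepsilon$, its $i$-th alphabet has at least $M_i$ elements for large $L$. Restrict that alphabet to $M_i$ elements, for each $i$, and take a largest fibre. □

**The construction.** Put $L=\log(1/\alpha)$. Below, $o(1)$ refers to $L\to\infty$ and $m/L\to\infty$. Choose $\varepsilon>0$ with $\sqrt{1-2\varepsilon}\ge\theta$. Lemma 8, applied to $\rho^*$, gives a recoverable set $\mathcal W$ with
$$|\mathcal W|\ge\exp\Big\{\sum_js_j-(1-\varepsilon)L\Big\}.\tag{1}$$

Put $\eta=\varepsilon/(2k)$, and define $0<\gamma_j<\delta_j$ by
$$2m\gamma_j^2=(1+\eta/2)s_j,\qquad 2m\delta_j^2=(1+\eta)s_j .$$
These numbers are $o(1)$. Their averages over $j$ satisfy
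$$\bar\delta>\bar\gamma>\frac1k\sum_j\sqrt{\frac{s_j}{2m}}=\sqrt{1-2\varepsilon}\;x_\alpha\ge\theta x_\alpha .\tag{2}$$

An example in fold $j$ has a fair binary label $y$. Its input consists of the site number $j$ and the bits $b_v=y\oplus e_v$, for $v\le\max_iM_i$. The error bits $e_v$ are independent of each other and of $y$. For $w\in\mathcal W$, the classifier $f_w$ predicts $b_{w_j}$ at site $j$, so its loss there is $e_{w_j}$. The class is $\{f_w:w\in\mathcal W\}$. We use two kinds of law.

- Under $\mathbb P^0$, every error bit is fair, so $\bar R=\frac12$.
- Under $\mathbb P^w$, the bit $e_{w_j}$ has mean $\frac12-\delta_j$ in fold $j$, for every $j$. All other error bits are fair.

**What ERM selects.** Let $G_w$ be the event that, in every fold $j$, the index $w_j$ is the unique $v\in[M_j]$ whose error bit has sample mean at most $\frac12-\gamma_j$. These events are disjoint. By Hoeffding's inequality, uniformly in $w$,
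$$\mathbb P^w(G_w^c)\le\sum_j\Big(e^{-2m(\delta_j-\gamma_j)^2}+M_je^{-2m\gamma_j^2}\Big)=o(1).$$

On $G_w$, the index $w_j$ has strictly the fewest errors in each fold $j$. So every empirical risk minimiser $f_{w'}$ for fold $i$ has $w'_{N_i}=w_{N_i}$, and recoverability gives $w'_i=w_i$. It follows that $\hat r\le\frac12-\bar\gamma$ on $G_w$. Under $\mathbb P^w$ we also have $\bar R=\frac12-\bar\delta$ on $G_w$.

**Change of measure.** Under $\mathbb P^w$, the variable $\log(d\mathbb P^w/d\mathbb P^0)$ is a sum of independent terms. Each example in fold $j$ contributes a term with values $\log(1\pm2\delta_j)$, mean $2\delta_j^2(1+O(\delta_j^2))$ and variance $O(\delta_j^2)$.

Since $\sum_js_j\le kL$, the sum has mean at most $\sum_js_j+\varepsilon L/2+o(L)$ and variance $O(L)$. Let $H_w$ be the part of $G_w$ on which the sum is at most $\sum_js_j+3\varepsilon L/4$. Chebyshev's inequality gives $\mathbb P^w(H_w)=1-o(1)$, uniformly in $w$.

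For any event $F$, disjointness and (1) give
$$\mathbb P^0(F)\ge e^{-\sum_js_j-3\varepsilon L/4}\sum_{w\in\mathcal W}\mathbb P^w(F\cap H_w)\ge\alpha\,e^{\varepsilon L/4}\min_{w\in\mathcal W}\mathbb P^w(F\cap H_w).\tag{3}$$

**Part (b).** Take $F=\{U<\frac12\}$. Validity under $\mathbb P^0$ gives $\mathbb P^0(F)\le\alpha$. By (3), some $w$ has $\mathbb P^w(F\cap H_w)\le e^{-\varepsilon L/4}$. Under this law, with probability $1-o(1)$, both $U\ge\frac12$ and $\bar R=\frac12-\bar\delta$ hold. Now apply (2).

**Part (c).** Taking $F=\{\hat r\le\frac12-\bar\gamma\}$ in (3) gives $\mathbb P^0(F)\ge(1-o(1))\alpha e^{\varepsilon L/4}>\alpha$.

Delete the site number from the inputs, so that the examples are iid under $\mathbb P^0$. The candidates are now the coordinate classifiers $b_v$, each of risk $\frac12$. For fold $i$, compute the same minimiser $w'$ as before, using fold membership in place of the site number, and select $b_{w'_i}$. The held-out losses are unchanged and $\bar R=\frac12$. By (2), this proves (c). □

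## S3 PROOFS OF THEOREM 3 AND PROPOSITIONS 4 AND 5

**Theorem 3.** Each $\{\hat r_i=0\}$ is a fold event of level $q^{-m}$. Suppose that $q>1$ and $p=\mathbb P(\hat r=0)>0$, since otherwise the bound is trivial. Lemma 7 gives $m\log q/\log(1/p)\le1/\beta$, which is the upper bound.

For the lower bound, apply Lemma 8 with $\rho_i=1/\beta$ and $L=\beta\log q/(1-2\varepsilon)$. Since $\varepsilon$ is arbitrary, there are recoverable sets $\mathcal W\subseteq[q]^k$ of density at least $q^{-\beta-o(1)}$.

Let the input be uniform on $[k]\times[m]$, and let the label be independent and uniform on $[q]$. The class consists of all $f$ such that $(f(1,u),\dots,f(k,u))\in\mathcal W$ for every $u\in[m]$. Each has accuracy $1/q$.

Consider the event that example $u$ of fold $i$ has input $(i,u)$ for all $i$ and $u$, and that for each $u$ the $k$ labels form a word of $\mathcal W$. Its probability is at least $n^{-n}q^{-m\beta-o(1)}$, which is $q^{-m\beta-o(1)}$ because $n$ is fixed. On this event some classifier fits the whole sample, so every empirical risk minimiser fits its training folds. By recoverability it also fits its test fold. □

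**Proposition 4.** Put $\xi_i=\hat r_i-R_i$, and let $\xi_i=\sum_{S\subseteq[k]}\xi_{i,S}$ be its orthogonal Hoeffding decomposition over the independent folds. The variable $\xi_i$ depends only on the folds in $N_i\cup\{i\}$, and has mean zero given all folds except $i$. So $\xi_{i,S}=0$ unless $i\in S\subseteq N_i\cup\{i\}$.

For fixed $S$, the folds $i$ satisfying this condition all train on one another, so there are at most $\omega$ of them. Therefore
$$\mathbb E\Big(\sum_i\xi_i\Big)^2=\sum_S\mathbb E\Big(\sum_i\xi_{i,S}\Big)^2\le\omega\sum_i\mathbb E\xi_i^2 ,$$
with equality if $\omega=1$.

For sharpness, take a set $Q$ of $\omega$ folds that all train on one another. One classifier never errs. A second errs with probability $\lambda/m$, and $B_j$ is its error count on fold $j$. For $i\in Q$, select the second exactly when $B_j\ge1$ for all $j\in Q\setminus\{i\}$. In all other cases select the first. Then $\xi_i=0$ outside $Q$, and for $i\in Q$,
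$$m\xi_i=(B_i-\lambda)\prod_{j\in Q\setminus\{i\}}\mathbf 1\{B_j\ge1\}.$$
As $\lambda\to0$, we have $\sum_i\mathbb E(m\xi_i)^2\sim\omega\lambda^\omega$, whereas
$$\mathbb E\Big(\sum_im\xi_i\Big)^2\ge\omega^2(1-\lambda)^2\,\mathbb P(B_1\ge1)^\omega\sim\omega^2\lambda^\omega .\qquad\square$$

**Proposition 5.** Let $T_i$ be the first classifier's error count minus the second's on fold $i$. It is a sum of $m$ fair signs. Put $\tau(x)=1$ for $x>0$ and $\tau(x)=-1$ otherwise. Then
$$n\hat r=\frac n2-\frac12\sum_iY_i,\qquad Y_i=T_i\,\tau\Big(\sum_{j\in N_i}T_j\Big).$$

A nonempty acyclic set has a member $i$ on which no other member trains. Given all folds except $i$, the variable $Y_i$ has the law of $T_1$. By induction, the $Y_i$ in an acyclic set are independent copies of $T_1$.

Thus the moments of $\sum_iY_i$ and $\sum_iT_i$ agree below order $g$. At order $g$ they differ by $g!\sum_Q\mathbb E\prod_{i\in Q}Y_i$, where $Q$ runs over the vertex sets of shortest cycles.

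A shortest cycle has no chord, so each $i\in Q$ trains on exactly one member of $Q$, its predecessor $i^-$. Condition on the folds outside $Q$, and put $W_i=\sum_{j\in N_i\setminus Q}T_j$. Regrouping the factors gives
$$\prod_{i\in Q}Y_i=\prod_{i\in Q}T_{i^-}\,\tau(T_{i^-}+W_i).$$
Its conditional mean is $\prod_{i\in Q}\psi(W_i)$, where $\psi(x)=\mathbb E[T_1\tau(T_1+x)]$. We have $\psi\ge0$ because $\tau$ is nondecreasing and $\mathbb ET_1=0$. Also $\psi(0)=\mathbb E|T_1|>0$. Since $m$ is even, all the $W_i$ vanish with positive probability. Every shortest cycle therefore contributes a positive amount. □

## S4 PROOFS FOR SECTION 5

We use three elementary facts.

**(F1)** We have $k/\beta\le\kappa\le\max_{\rho\in\mathcal C}\sum_i\rho_i$, with equality throughout for vertex-transitive designs. The first inequality takes $\rho_i=1/\beta$, and the second is Cauchy–Schwarz. In the transitive case, averaging $\rho$ over the automorphisms gives a constant vector in $\mathcal C$ with the same sum.

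**(F2)** If $S$ is acyclic, then $\sum_{i\in S}\rho_i\le1$ on $\mathcal C$, and so $\beta\ge|S|$. Indeed, with the messages outside $S$ fixed, those inside can be decoded one after another from the broadcast. Hence $\prod_{i\in S}M_i\le M$.

**(F3)** Let $A$ be a matrix over a finite field with nonzero diagonal and with $A_{ij}=0$ for $j\notin N_i\cup\{i\}$. Then $w\mapsto Aw$ is an index code, so $\beta\le\operatorname{rank}A$.

We also use two published results.

- **Blasiak et al. (2013).** The undirected cycle on $k\ge4$ vertices has broadcast rate $k/2$.
- **Friesen et al. (2015).** For every prime $p$ there are arbitrarily large $k\times k$ matrices over $\mathbb F_p$ with nonzero diagonal, with $A_{ij}A_{ji}=0$ for $i\ne j$, and with $k=(1+o(1))(\operatorname{rank}A)^2$.

**Corollary 6(a).** The identity matrix gives $\beta\le k$, so $\kappa\ge1$. For an acyclic design, (F1) and (F2) give $\kappa\le1$. If there is a cycle, use the row $w_i-w_{i^-}$ for each fold on it and the row $w_i$ for each other fold. This matrix has rank $k-1$, so $\kappa\ge k/(k-1)$.

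**Corollary 6(b).** Over a field with more than $k$ elements, broadcast the product of $w$ with a $(k-r)\times k$ Vandermonde matrix with distinct nodes. Each receiver has at most $k-r$ unknown coordinates and can solve for them. Thus $\beta\le k-r$, and (F1) gives the bound.

The cyclic window is vertex-transitive, and $k-r$ consecutive folds are acyclic. So $\kappa=k/(k-r)$. Two folds train on each other exactly when both circular gaps between them are at least $k-r$. This gives $\omega=\lfloor k/(k-r)\rfloor$.

**Corollary 6(c).** For a matrix of Friesen et al., put $N_i=\{j\ne i:A_{ij}\ne0\}$. Then $\omega=1$, and (F1) and (F3) give $\kappa\ge k/\operatorname{rank}A=(1-o(1))\sqrt k$.

**Corollary 6(d).** We use lexicographic powers of the five-cycle, as in Blasiak et al. (2011). Let $D_1$ be the ring of five folds. To form $D_t$, put five copies of $D_{t-1}$ on a ring, and let each fold also train on both adjacent copies.

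By (F1) and Theorem 1, the common exponent $\frac12$ is valid for $D_1$. Suppose that $2^{-(t-1)}$ is valid for $D_{t-1}$. Given the adjacent copies, the product of the e-values in one copy, raised to this power, has mean at most 1. It is therefore a fold e-value for the ring of copies. So $2^{-t}$ is valid for $D_t$, and $\kappa\le2^t$.

An acyclic set meets at most two of the five copies, so by induction it has at most $2^t$ members. Every $c$ in the stated convex hull thus has $\sum_ic_i\le2^t$. Hence $\kappa_c\ge k/\sum_ic_i\ge(5/2)^t$. □

**Table 1.** The first three rows follow from the proofs of Corollary 6(a,b). In the other rows, $\omega$ can be read directly from the design.

For the buffered line, the matrix $\mathbf 1\{i\equiv j \bmod (h+1)\}$ gives $\beta\le h+1$. The folds also split into $k/(h+1)$ acyclic runs of length $h+1$, so $\sum_i\rho_i\le k/(h+1)$. Now apply (F1).

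The ring follows from (F1) and the theorem of Blasiak et al. (2013).

For the ternary cube, the $3\times3$ matrix $\mathbf 1\{j-i\in\{0,1\}\bmod 3\}$ has rank 2 over $\mathbb F_2$. Its $t$-th Kronecker power gives $\beta\le2^t$. The set $\{0,1\}^t$ is acyclic, because within it a fold trains only on coordinatewise larger folds. So $\beta=2^t$, and vertex-transitivity gives $\kappa=(3/2)^t$. □
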